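# Exact Error Exponents for Detecting Injected Data Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—False data can hide in the noise of a differentially private release. We determine how reliably it can be detected when the defender designs both the mechanism and the detector. The attacker alters data before the noise is drawn, and the detector holds a reference that the mechanism does not know. For $d$ counts under pure $\epsilon$-differential privacy, with an exact reference and a fixed false alarm rate, the optimal worst-case probability of missing $k$ altered counts is $\cosh(\epsilon/2)^{-k+o(k)}$ as $k\to\infty$ with $k=o(d)$. Independent noise achieves only $e^{-o(k)}$. The lower bound holds for every mechanism, and it is attained by geometric noise together with one extra number, a noisy log-likelihood of the release. For Gaussian differential privacy required at every scale, we find the whole trade-off between the false alarm and miss exponents, provided the attack and the Gaussian prediction errors are small relative to the total noise.**

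## I. Introduction

Differential privacy (DP) [2] protects individuals by randomizing what a system publishes. The same randomness makes it harder to notice that the underlying data was falsified. Giraldo, Cardenas, Kantarcioglu and Katz [1] modeled this conflict as a game between an attacker and a detector. They fix the noise distribution and measure stealth by the Kullback–Leibler (KL) divergence. For a scalar bias they obtain a saddle point, so the defender loses nothing by moving first. Later work computed detection thresholds for Laplace and Gaussian noise on a single sum [3], [4].

Two issues remain. These works do not optimize the mechanism, although [1] lists it among the defender's choices. Also, when many readings are released, the attacker can choose *which* ones to alter, and the defender must commit without knowing them.

We solve the resulting game at the level of error exponents. Its value is governed by the **Bhattacharyya distance** rather than the KL divergence. The table shows the exponent $-\ln\Pr[\text{miss}]$ for $k$ altered counts out of $d$. It assumes an exact reference, fixed $\epsilon$ and false alarm rate, $k\to\infty$ and $k=o(d)$.

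| Defender | Leading term | Small $\epsilon$ |
|---|---|---|
| Independent noise, best detector | $o(k)$ | $o(k)$ |
| **Best mechanism and detector** | $k\ln\cosh(\epsilon/2)$ | $k\epsilon^2/8$ |
| Geometric noise, detector told the attack | $k\epsilon\tanh(\epsilon/2)$ | $k\epsilon^2/2$ |

**Contributions.** We consider attackers who cannot see the noise that will be added to their data, and mechanisms that do not know the detector's reference.

1. We give one random attack that bounds the exponent of every $\epsilon$-DP mechanism and every detector (Theorem 3.1).
2. We show that any mechanism can publish its own noisy log-likelihood at a factor $1+\eta$ in privacy. A single detector then attains the Bhattacharyya exponent against every input, up to an additive term that does not depend on the input (Theorem 4.1). With geometric noise this matches the lower bound (Theorem 4.2).
3. For Gaussian DP at every scale, we determine the full trade-off between the two error exponents when the attack and the prediction errors are small relative to the total noise (Theorem 5.1). With exact predictions, an unknown attack is as hard to detect as a known attack of half its size.

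Section II states the problem. Sections III and IV give the attack and the defense, and Section V treats time series. Section VI works through an example, Section VII discusses related work, and Section VIII concludes.

## II. Motivation and Problem Statement

Suppose that $d$ counts are released with independent noise of scale $1/\epsilon$, and that a monitor knows what the counts should be. The total absolute residual fluctuates by about $\sqrt d/\epsilon$. For small $\epsilon$, altering $k$ counts by one raises it by only about $k\epsilon$ on average, so a sparse attack is lost in the fluctuation.

If the monitor were told roughly how much noise had been drawn, it could subtract that fluctuation. We will see that this hint costs almost no privacy, and that no other design has a better exponent.

### A. Problem Statement

A **mechanism** $\mathcal M$ maps $x\in\mathbb Z^d$ to a random output with density $p_x$ relative to a common $\sigma$-finite measure. The output is arbitrary and includes any public randomness. The mechanism is $\epsilon$-DP if $p_x\le e^\epsilon p_{x'}$ whenever $\|x-x'\|_1=1$.

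A **detector** $\mathcal D(o,q)\in\{0,1\}$ receives an output $o$ and a reference $q$, and returns 1 to raise an alarm. We absorb its coins into $o$. Until Section V the reference is the true data, as in the static model of [1]. The mechanism is not told $q$, so one release must serve every possible reference. We require

$$P^{fa}:=\sup_q\Pr[\mathcal D(\mathcal M(q),q)=1]\le\alpha .$$

### B. Adversary Model

The attacker knows $\mathcal M$, $\mathcal D$ and $q$. It chooses a vector $a$, and the mechanism runs on $q+a$. This models fake records or tampering with a physical sensor, as in [4].

The strongest attacker in [1] can also see the noise and rewrite the release. Our lower bounds apply to it, since it can imitate our attacker. Our defenses do not protect against it.

**Goal of the Attacker:** Let $\mathcal S_{k,s}$ be the set of $a\in\mathbb Z^d$ with at least $k$ entries of absolute value at least $s$. The attacker wants such an attack to be missed:

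$$\beta(\mathcal M,\mathcal D)=\sup_{q}\ \sup_{a\in\mathcal S_{k,s}}\Pr[\mathcal D(\mathcal M(q+a),q)=0].$$

**Goal of the Defender:** The defender moves first. The value of the game is $\beta^*=\inf\beta(\mathcal M,\mathcal D)$, over all $\epsilon$-DP mechanisms and all detectors with $P^{fa}\le\alpha$.

We write $B(x,q)=-\ln\int\sqrt{p_xp_q}$ for the Bhattacharyya distance, and define

$$B_\epsilon(s)=\frac{\epsilon s}{2}-\ln\Big(1+s\tanh\frac\epsilon2\Big).$$

This function is nonnegative and increasing in $s\ge0$, and $B_\epsilon(1)=\ln\cosh(\epsilon/2)$.

## III. Optimal Attack

The attack is a random walk that repeatedly moves a random count in a random direction. To analyze it, we bias the walk so that it preserves a distribution comparable to the posterior of the data given the release. The detector must often accept the endpoint of the biased walk. It then remains to bound the cost of removing the bias.

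**Theorem 3.1:** *Fix $\epsilon>0$, an integer $s\ge1$, and $\alpha\in(0,1)$. There is $C=C(\epsilon,s,\alpha)$ such that, for all $1\le k\le d$, every $\epsilon$-DP mechanism and every detector with $P^{fa}\le\alpha$ satisfy*

$$\beta(\mathcal M,\mathcal D)\ge\exp\big(-kB_\epsilon(s)-C(k^{2/3}+k^2/d)\big).$$

*For $s=1$, the term $k^{2/3}$ can be replaced by $\sqrt k$.*

We need a pointwise form of the known fact that geometric noise is extremal for group privacy (cf. [6]).

**Lemma 3.1:** *Let $\lambda=e^{-\epsilon}$ and $g=\tanh(\epsilon/2)$. Put $c_0=c_s=\lambda^{s/2}/(1+\lambda)$, and $c_\ell=g\lambda^{s/2}$ for $0<\ell<s$. Then $\sum_\ell c_\ell=e^{-B_\epsilon(s)}$. Moreover, every positive sequence $v_0,\dots,v_s$ with consecutive ratios in $[\lambda,1/\lambda]$ satisfies*

$$\sqrt{v_0v_s}\ge\sum_{\ell=0}^sc_\ell v_\ell .$$

*Proof:* Since $g=(1-\lambda)/(1+\lambda)$, the coefficients sum to $\lambda^{s/2}(1+sg)$.

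Write $v_0=H\lambda^t$ and $v_s=H\lambda^{s-t}$ with real $t\in[0,s]$. The ratio condition gives $v_\ell\le H\lambda^{|\ell-t|}$, so it suffices to show that $F(t)=\sum_\ell c_\ell\lambda^{|\ell-t|}$ is at most $\lambda^{s/2}$. For integer $t$, the endpoint coefficients absorb the two geometric tails, and

$$F(t)=\lambda^{s/2}g\sum_{\ell\in\mathbb Z}\lambda^{|\ell-t|}=\lambda^{s/2}.$$

Between consecutive integers, $F$ is convex. ■

*Proof of Theorem 3.1:* Constants may depend on $\epsilon,s,\alpha$. Group privacy gives $\beta\ge(1-\alpha)e^{-\epsilon sk}$, so we may assume that $k$ is large and $k/d$ is small.

**Step 1: The attack.** Put $\gamma=k^{-1/3}$ if $s>1$, and $\gamma=0$ if $s=1$. A step adds $\ell e$, where $e$ is uniform among the $2d$ signed unit vectors. Its length $\ell$ has probability $\nu_\ell$, with $\nu_s=1-\gamma$ and $\nu_\ell=\gamma/(s-1)$ for $1\le\ell<s$. Call this symmetric kernel $P$. We take $n$ steps, with $n$ chosen in Step 5.

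Take the prior $w(x)\propto e^{-\|x\|_1/k}$ and let $\pi(x,o)=w(x)p_x(o)$. After discarding a null set of outputs, $\pi$ is positive. A unit change of $x$ changes it by a factor of at most $e^{\epsilon'}$, where $\epsilon'=\epsilon+1/k$. The output $o$ is drawn once and stays fixed, so we omit it from the notation.

Under the law $\mathbf P$, draw $(X_0,o)\sim\pi$ and let $X_1,\dots,X_n$ follow $P$. Define

$$\mathcal E=\{\mathcal D(o,X_n)=0,\ X_0-X_n\in\mathcal S_{k,s}\}.$$

Given the path, $o\sim\mathcal M(q+a)$ with $q=X_n$ and $a=X_0-X_n$. Hence $\beta\ge\mathbf P(\mathcal E)$.

**Step 2: The biased walk.** Define

$$u(x,y)=\ln\frac{\pi(y)}{\pi(x)},\qquad r(x)=\sum_yP(x,y)e^{u(x,y)/2},\qquad Q(x,y)=\frac{P(x,y)e^{u(x,y)/2}}{r(x)}.$$

Let $\bar r=\mathbb E_\pi r$ and $K=e^{(\epsilon+1)s/2}$. The quantities $r$, $\bar r$, and $e^{u/2}$ along any step all lie in $[1/K,K]$.

Under the law $\mathbf Q$, draw $(X_0,o)$ from $\pi r/\bar r$ and follow $Q$. The expression

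$$\pi(x)r(x)Q(x,y)=P(x,y)\sqrt{\pi(x)\pi(y)}$$

is symmetric, so this chain is stationary and reversible. Under $\pi$ the detector accepts $(o,x)$ with probability at least $1-\alpha$. Therefore

$$\mathbf Q[\mathcal D(o,X_n)=0]\ge\kappa:=(1-\alpha)/K^2. \tag{1}$$

The log-likelihood ratio of the two laws is

$$\ln\frac{d\mathbf Q}{d\mathbf P}=\ln\frac{r(X_0)}{\bar r}+\sum_{t<n}\Big(\tfrac12u(X_t,X_{t+1})-\ln r(X_t)\Big). \tag{2}$$

**Step 3: The cost of one step.** Take the coefficients of Lemma 3.1 for $\epsilon'$, and put $b=e^{-B_{\epsilon'}(s)}$. Applying the lemma to $\pi(x),\pi(x+e),\dots,\pi(x+se)$ and averaging over $e$ gives

$$r(x)\ge(1-\gamma)\Big[b+\sum_{\ell=1}^sc_\ell\,\mathbb E_e\big(e^{u(x,x+\ell e)}-1\big)\Big]. \tag{3}$$

For a function $f$ of steps, write $\bar f(x)=\sum_yQ(x,y)f(x,y)$. On steps of length $\ell$, define the antisymmetric function

$$h(x,y)=2(1-\gamma)\frac{c_\ell}{\nu_\ell}\sinh\frac{u(x,y)}2 .$$

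Since $2e^{u/2}\sinh(u/2)=e^u-1$, dividing (3) by $r(x)$ yields $1\ge(1-\gamma)b/r(x)+\bar h(x)$. Using $\ln z\le z-1$, we obtain

$$-\ln r(x)\le B_{\epsilon'}(s)-\ln(1-\gamma)-\bar h(x). \tag{4}$$

**Step 4: Antisymmetric terms cancel.** We use the forward–backward martingale decomposition of Lyons and Zheng [7]. Let $f$ be antisymmetric, with $\mathbb E_{\mathbf Q}f(X_0,X_1)^2\le V$. Set

$$F=\sum_{t<n}\big(f(X_t,X_{t+1})-\bar f(X_t)\big),\qquad F'=\sum_{t<n}\big(f(X_{t+1},X_t)-\bar f(X_{t+1})\big).$$

The first sum consists of martingale differences. By reversibility, so does the second in reversed time. Each therefore has $L^2(\mathbf Q)$ norm at most $\sqrt{nV}$. Antisymmetry gives

$$F+F'=-2\sum_{t<n}\bar f(X_t)+\bar f(X_0)-\bar f(X_n).$$

Thus $\sum_{t<n}\bar f(X_t)$ and $\sum_{t<n}f(X_t,X_{t+1})$ both have norm at most $3\sqrt{nV}$.

Apply this to $f=u/2$ and to $f=h$. Since $Q\le K^2P$, we can take $V=O(\sum_\ell1/\nu_\ell)$. This is $O(k^{1/3})$ for $s>1$ and $O(1)$ for $s=1$. By (2), (4) and Chebyshev's inequality, with $\mathbf Q$-probability at least $1-\kappa/4$,

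$$\ln\frac{d\mathbf Q}{d\mathbf P}\le nB_{\epsilon'}(s)+O\big(n\gamma+\sqrt{nV}\big). \tag{5}$$

**Step 5: The attack is large.** Call a step *wasted* if it is shorter than $s$ or moves a coordinate that has already moved. Under $\mathbf Q$, the expected number of wasted steps is at most $K^2n(\gamma+n/d)$. Choose

$$J=\big\lceil16K^2\kappa^{-1}k(\gamma+k/d)\big\rceil,\qquad n=k+2J\le2k.$$

By Markov's inequality, at most $J$ steps are wasted, except with probability $\kappa/4$. In that case at least $n-2J=k$ coordinates move exactly once, by $\pm s$.

Together with (1), this shows that $\mathcal E$ and (5) both hold with $\mathbf Q$-probability at least $\kappa/2$. Hence

$$\mathbf P(\mathcal E)\ge\frac\kappa2\exp\Big(-nB_{\epsilon'}(s)-O\big(n\gamma+\sqrt{nV}\big)\Big).$$

Finally, $B_{\epsilon'}(s)\le B_\epsilon(s)+s/(2k)$ and $n=k+O(1+k\gamma+k^2/d)$. ■

**Remark 3.1 (Independent noise):** If $\mathcal M$ randomizes each count independently, then $-\ln\beta=O(1+k^2/d)$. This follows from the classical mixture argument [8]. As above, assume that $k$ is large and $k/d$ is small. Add $s$ to each count independently with probability $\varrho=2k/d$. Bounding KL by $\chi^2$ in each coordinate gives

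$$D_{KL}(\text{no attack}\,\|\,\text{attack})\le\frac{d\varrho^2(e^{\epsilon s}-1)^2}{1-\varrho}=O(k^2/d).$$

By data processing, the miss probability is at least $\exp(-(D_{KL}+\ln2)/(1-\alpha))$. The probability of altering fewer than $k$ counts is at most $e^{-k/4}$, which is negligible in comparison.

## IV. Countermeasure: Publishing the Likelihood

The likelihood ratio test needs the density $p_x$ of the attacked output, which the defender does not know. The mechanism does know it, because $x$ is its input. Moreover, privacy itself says that $\ln p_x(o)$ has low sensitivity in $x$. So the mechanism can publish this number with a little noise.

**Definition 4.1:** For $\eta>0$, let $N$ be an independent random variable with density $\frac\eta{1+\eta}\min\{e^t,e^{-\eta t}\}$. The *tagged mechanism* $\mathcal M^\eta$ draws $O\sim\mathcal M(x)$ and publishes $O$ together with

$$T=\ln p_x(O)+N .$$

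Direct integration gives

$$\Pr[N>t]\le e^{-\eta t}\quad(t\in\mathbb R),\qquad \mathbb Ee^{-\vartheta N}=\frac{\eta}{(1-\vartheta)(\eta+\vartheta)}\le2\quad(0\le\vartheta\le\tfrac12). \tag{6}$$

**Theorem 4.1:** *Let $\mathcal M$ be any mechanism with densities $p_x$, on any input space and with any adjacency relation.*

1. *If $\mathcal M$ is $(\epsilon,\delta)$-DP, then $\mathcal M^\eta$ is $((1+\eta)\epsilon,(1+\eta)\delta)$-DP.*
2. *The detector that raises an alarm when $T-\ln p_q(O)>\eta^{-1}\ln(1/\alpha)$ has $P^{fa}\le\alpha$. For every input $x$, its miss probability is at most*
$$2\alpha^{-1/(2\eta)}e^{-B(x,q)} .$$

*Proof:* The joint density of $(O,T)$ is

$$\frac\eta{1+\eta}\min\{e^t,\ e^{-\eta t}p_x(o)^{1+\eta}\}.$$

Fix two inputs $x,x'$. Let $L=\ln(p_x(O)/p_{x'}(O))$, and let $L'$ be the corresponding log-likelihood ratio of $(O,T)$. The formula above shows that

$$L'\le(1+\eta)\max\{L,0\}. \tag{7}$$

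The smallest $\delta$ that is valid for this ordered pair is $\mathbb E_x(1-e^{\epsilon-L})_+$. By (7) and the inequality $1-v^{1+\eta}\le(1+\eta)(1-v)$ on $[0,1]$,

$$\mathbb E_x\big(1-e^{(1+\eta)\epsilon-L'}\big)_+\le(1+\eta)\,\mathbb E_x\big(1-e^{\epsilon-L}\big)_+ .$$

This proves the first claim.

For the second, take $x'=q$. The test statistic equals $L+N$. Without an attack $L=0$, and (6) bounds the false alarm rate. Under input $x$, with $t=\eta^{-1}\ln(1/\alpha)$,

$$\Pr[L+N\le t]\le e^{t/2}\,\mathbb Ee^{-N/2}\,\mathbb E_xe^{-L/2}\le2e^{t/2}e^{-B(x,q)}.\qquad■$$

### A. Solution of the Min-max Problem

The geometric mechanism [5] with parameter $\epsilon$ adds independent noise with probabilities $\tanh(\epsilon/2)e^{-\epsilon|z|}$, $z\in\mathbb Z$. Up to a known constant and a rescaling, its tag is a noisy copy of the $\ell_1$ norm of the noise vector. Both the tag and the test take $O(d)$ arithmetic operations.

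**Theorem 4.2:** *Let $\eta=\sqrt{\ln(1/\alpha)/(\epsilon sk)}$. The tagged geometric mechanism with parameter $\epsilon/(1+\eta)$ is $\epsilon$-DP. With the detector of Theorem 4.1, it satisfies*

$$\beta\le2\exp\Big(-kB_\epsilon(s)+\sqrt{\epsilon sk\ln(1/\alpha)}\Big)$$

*for every $d\ge k$. Consequently, for fixed $\epsilon,s,\alpha$, as $k\to\infty$ with $k=o(d)$,*

$$-\ln\beta^*=(1+o(1))\,kB_\epsilon(s).$$

*If $s=1$ and $d\ge k^{3/2}$, then $-\ln\beta^*=k\ln\cosh(\epsilon/2)+O(\sqrt k)$.*

*Proof:* Put $\epsilon'=\epsilon/(1+\eta)$. For geometric noise with parameter $\epsilon'$, summing a geometric series gives

$$B(q+a,q)=\sum_iB_{\epsilon'}(|a_i|).$$

For $a\in\mathcal S_{k,s}$, this is at least $kB_{\epsilon'}(s)\ge kB_\epsilon(s)-k\eta\epsilon s/2$. Theorem 4.1 and the choice of $\eta$ give the upper bound. Theorem 3.1 gives the matching lower bound. ■

**Remark 4.1:** The noise scale exceeds that of the ordinary geometric mechanism by a factor $1+\eta\to1$. Any choice with $\eta\to0$ and $\eta k\to\infty$ attains the leading term for every fixed $s$ at once.

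**Remark 4.2:** If the detector is told an attack consisting of $k$ unit shifts, Stein's lemma gives geometric noise the exponent $k\epsilon\tanh(\epsilon/2)$. Thus the saddle point of [1] does not extend to this game. As $\epsilon\to0$, moving first costs the defender a factor of four, even with the best mechanism.

## V. Extension to Time Series Systems

We now consider real readings and imperfect predictions.

### A. Privacy and Detection Model

**Definition 5.1:** A mechanism on $\mathbb R^d$, with jointly measurable densities, is *$\sigma$-private* if for every pair of inputs it satisfies every $(\epsilon,\delta)$ inequality, $\epsilon\ge0$, that adding $\mathcal N(0,\sigma^2I)$ satisfies for that pair.

This is Gaussian DP [9] with parameter $\|x-x'\|/\sigma$ for all pairs, where $\|\cdot\|$ is the Euclidean norm. It is stronger than a guarantee at one fixed sensitivity, and our lower bound uses this strength. By [9], it implies the Rényi bounds

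$$\int p_{x'}^{\,\ell}\,p_x^{1-\ell}\le\exp\frac{\ell(\ell-1)\|x-x'\|^2}{2\sigma^2}\qquad(\ell>1). \tag{8}$$

The readings at times $1,\dots,d$ are $q+W$. Here $q$ is a prediction fixed in advance, and $W\sim\mathcal N(0,\tau^2I)$ with $\tau\ge0$. The mechanism receives $q+W+a$, and the attacker needs $\|a\|^2\ge E$. We define $P^{fa}$ and $\beta^*$ as before, averaging over $W$ and optimizing over $\sigma$-private mechanisms. Put

$$R=d\tau^2,\qquad\mu=\frac{E}{2\sigma\sqrt{E+R}} .$$

We call an attacker *causal* if $a_j$ depends only on $q$, its own coins, and the readings, noise and releases before time $j$. The tag is published after time $d$.

**Theorem 5.1:** *Along any sequence of parameters with $\alpha\le1/2$, $\mu\to\infty$ and $E+R=o(d\sigma^2)$,*

$$\sqrt{2\ln(1/\beta^*)}=\Big(\mu-\sqrt{2\ln(1/\alpha)}\Big)_++o(\mu).$$

*A tagged Gaussian mechanism attains this value. The same upper bound holds for $\Pr[\text{no alarm and }\|a\|^2\ge E]$ against every causal attacker. If $\ln(1/\alpha)=o(\mu^2)$, the noise scale is $(1+o(1))\sigma$.*

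For $\tau=0$ we have $\mu=\sqrt E/(2\sigma)$. Testing for a *known* shift of norm $\sqrt E$ in Gaussian noise gives the same formula with $\sqrt E/\sigma$ in place of $\mu$.

In the proof we scale to $\sigma=1$, so that $\tau\to0$ and $\mu^2\le E/4=o(d)$. We fix $\gamma\in(0,1/2)$ and let $\gamma\to0$ at the end.

### B. Optimal Stealthy Attack

The attacker draws $a\sim\mathcal N(0,(E'/d)I)$ with $E'=(1+\gamma)E$. Then $\|a\|^2<E$ with probability at most $e^{-\gamma^2d/16}$. Set

$$t_1=\frac{E'+R}{d},\qquad\theta=\frac{E'}{E'+R},$$

so that $(1-\theta)t_1=\tau^2$.

**Reduction to a heat flow.** Draw $y$ from $w=\mathcal N(0,S^2I)$ and $O\sim\mathcal M(y)$. Let $\rho_t(x,o)$ be the density of $(y-\Xi,O)$, where $\Xi\sim\mathcal N(0,tI)$ is independent.

With the other parameters fixed, let $S\to\infty$. The total variation distance between $\rho_t$ and the law of $(q,\mathcal M(q+\Xi))$, with $q\sim w$ independent of $\Xi$, tends to zero. Also, $\rho_{t_0+t}\to\rho_t$ in $L^1$ as $t_0\downarrow0$. So, up to errors that vanish as $t_0\downarrow0$ and then $S\to\infty$:

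- under $\rho_{t_0+\tau^2}$, the detector raises an alarm with probability at most $\alpha$;
- under $\rho_{t_0+t_1}$, it accepts with probability at most $\beta+e^{-\gamma^2d/16}$.

**Privacy bounds the score.** Take $S^{-2}\le\gamma$. By (8) and the Gaussian form of the prior,

$$\mathbb E_{\rho_t}\Big[\Big(\frac{\rho_t(x+v,o)}{\rho_t(x,o)}\Big)^{\ell}\Big]\le e^{\ell(\ell-1)(1+\gamma)\|v\|^2/2}$$

at $t=0$. Data processing extends this to all $t>0$, where $\rho_t$ is smooth in $x$. Replace $v$ by $v/\ell$ and let $\ell\to\infty$. Fatou's lemma gives

$$\mathbb E_{\rho_t}e^{\langle v,\nabla\ln\rho_t\rangle}\le e^{(1+\gamma)\|v\|^2/2}.$$

As in [10], average over $v\sim\mathcal N(0,\zeta I)$, here with $\zeta=\gamma/(1+\gamma)^2$. This yields

$$\mathbb E_{\rho_t}e^{\zeta\|\nabla\ln\rho_t\|^2/2}\le(1+\gamma)^{d/2}. \tag{9}$$

**A biased diffusion.** Fix $o$. For $0\le t\le t_1$, let $g_t=\rho_{t_0+(1-\theta)t}(\cdot\mid o)$ and $b_t=\frac\theta2\nabla\ln g_t$. Then

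$$\partial_tg_t=\tfrac12\Delta g_t-\operatorname{div}(b_tg_t),\qquad\int_0^{t_1}\!\!\int\|b_t\|\,g_t<\infty .$$

The superposition principle [11, Theorem 2.5] states that a narrowly continuous family of probability densities with these two properties is the family of marginals of a weak solution of

$$dX_t=b_t(X_t)\,dt+d\mathbf B_t,$$

where $\mathbf B$ is a standard Brownian motion. Call the law of this solution $\mathbf Q$.

Put $m=(1+\gamma)^2\mu$, and note that $\theta^2t_1d\le4(1+\gamma)^2\mu^2$. If the energy $\int_0^{t_1}\|b_t(X_t)\|^2dt$ exceeds $m^2$, then the time average of $\|\nabla\ln g_t(X_t)\|^2$ exceeds $(1+\gamma)^2d$. By Markov's and Jensen's inequalities, this has probability at most

$$\delta_o:=\frac{e^{-\gamma d/2}}{t_1}\int_0^{t_1}\mathbb E_{g_t}e^{\zeta\|\nabla\ln g_t\|^2/2}\,dt .$$

By (9), $\mathbb E\,\delta_O\le((1+\gamma)e^{-\gamma})^{d/2}\le e^{-\gamma^2d/8}$.

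**Removing the bias.** Switch off the drift when its energy reaches $m^2$. On an extra interval $[t_1,t_1+1]$, use a constant drift that brings the total energy to exactly $m^2$. Call the modified drift $\tilde b$ and the resulting process $\tilde X$. Then $\tilde X_{t_1}=X_{t_1}$ except with probability $\delta_o$.

Define $\mathbf P$ by

$$\ln\frac{d\mathbf Q}{d\mathbf P}=\int\tilde b\cdot d\mathbf B+\frac{m^2}2 .$$

By Girsanov's theorem, under $\mathbf P$ the process $\tilde X$ is a Brownian motion started from $g_0$. In particular, $\tilde X_{t_1}\sim\rho_{t_0+t_1}(\cdot\mid o)$.

The stochastic integral has constant quadratic variation, so under $\mathbf Q$ the log-likelihood ratio is exactly $\mathcal N(m^2/2,m^2)$. By the Neyman–Pearson lemma, an event of $\mathbf Q$-probability at least $1-p$ has $\mathbf P$-probability at least

$$G(p)=\Phi\big(\Phi^{-1}(1-p)-m\big),$$

where $\Phi$ is the standard normal distribution function and $G(p)=0$ for $p\ge1$.

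Apply this to the event $\mathcal D(o,\tilde X_{t_1})=0$, with $p$ equal to $\delta_o$ plus the alarm probability under $g_{t_1}$. The function $G$ is convex and nonincreasing. Averaging over $o$ and taking the limits in $t_0$ and $S$, we obtain

$$\beta\ge\Phi\Big(\Phi^{-1}\big(1-\alpha-e^{-\gamma^2d/8}\big)-(1+\gamma)^2\mu\Big)-e^{-\gamma^2d/16}.$$

Now use $\mu^2=o(d)$ and $\Phi^{-1}(1-p)=\sqrt{2\ln(1/p)}+O(1)$ for $p\le3/4$. This gives

$$\sqrt{2\ln(1/\beta)}\le\Big((1+\gamma)^2\mu-\sqrt{2\ln(1/\alpha)}\Big)_++O(1),$$

which proves one direction of Theorem 5.1.

### C. Optimal Defense

Let $z=\sqrt{2\ln(2/\alpha)}$. We may assume $z\le(1-2\gamma)\mu$, since otherwise a detector that never raises an alarm meets the bound below. Define

$$R_0=R+\gamma E,\qquad R_1=R+(1-\gamma)E,\qquad c=\frac1{1+\eta}=1-\frac z{\sqrt{R_1}} .$$

Then $c\ge1/2$, and $\eta\to0$ if $z=o(\mu)$. The mechanism adds noise $Z\sim\mathcal N(0,c^{-2}I)$ and publishes the tag.

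**Privacy.** For inputs at distance $\Delta$, the untagged privacy loss is $L=c^2\Delta^2/2+c\Delta\xi$ with $\xi\sim\mathcal N(0,1)$. By (7), $L'\le(\Delta^2/2+\Delta\xi)_+$. The expression in parentheses is the privacy loss of unit Gaussian noise. Comparing $\mathbb E(1-e^{\epsilon-L'})_+$ for each $\epsilon\ge0$ shows that the tagged mechanism is $1$-private.

**The statistic.** With $U=W+a$, the detector computes

$$\Lambda=T-\ln p_q(O)=c^2\big(\tfrac12\|U\|^2+\langle U,Z\rangle\big)+N .$$

It raises an alarm if $\Lambda>t:=cR_0/2+z^2/(2\eta)$. For a causal attacker, $Z_j$ is independent of $U_j$ and the past. Hence, for every real $\vartheta$,

$$\mathbb E\exp\Big(\vartheta(\Lambda-N)-\tfrac12\vartheta(1+\vartheta)c^2\|U\|^2\Big)=1. \tag{10}$$

**Exceptional events.** If $\tau=0$, there are none. Otherwise, the standard chi-square tail bound gives

$$\Pr\big[\,|\|W\|^2-R|>\gamma E/2\,\big]\le2\exp\Big(-\Omega\big(\gamma^2\min\{E^2/R,E\}/\tau^2\big)\Big).$$

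The variable $\exp(-v\langle a,W\rangle-v^2\tau^2\|a\|^2/2)$ has mean one. Taking $v=\gamma/(4\tau^2)$ gives

$$\Pr\big[\langle a,W\rangle<-\gamma\|a\|^2/4,\ \|a\|^2\ge E\big]\le e^{-\gamma^2E/(32\tau^2)}.$$

Both bounds are $e^{-\omega(\mu^2)}$, because $\min\{E^2/R,E\}\ge4\mu^2$ and $\tau\to0$. Outside these events, $\|W\|^2\le R_0$, and $\|a\|^2\ge E$ implies $\|U\|^2\ge R_1$.

**False alarms.** With $a=0$, apply (6) and then (10) with $\vartheta=\eta$:

$$\Pr[\Lambda>t,\ \|W\|^2\le R_0]\le e^{-\eta t+\eta cR_0/2}=\alpha/2 .$$

The exceptional probability is eventually at most $\alpha/2$, since $\alpha/2\ge e^{-\mu^2/2}$.

**Misses.** For $0\le\vartheta\le1/2$, apply (6) and then (10) with $-\vartheta$:

$$\Pr[\Lambda\le t,\ \|U\|^2\ge R_1]\le2\exp\big(\vartheta t-\tfrac12\vartheta(1-\vartheta)c^2R_1\big).$$

Using $\eta c=1-c=z/\sqrt{R_1}$, we compute

$$z':=\frac{c^2R_1/2-t}{c\sqrt{R_1}}=\frac{R_1-R_0}{2\sqrt{R_1}}-z\ge(1-2\gamma)\mu-z\ge0 .$$

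The choice $\vartheta=z'/(c\sqrt{R_1})$ lies in $[0,1/2]$ and gives the bound $2e^{-z'^2/2}$. Adding the exceptional probability, we obtain

$$\sqrt{2\ln(1/\beta)}\ge\big((1-2\gamma)\mu-z\big)_+-O(1).$$

This completes the proof of Theorem 5.1. ■

**Remark 5.1:** For the untagged Gaussian mechanism, the attack of Section V-B has KL divergence $O(E^2/(d\sigma^4))$. As in Remark 3.1, every detector then has exponent $O(1+E^2/(d\sigma^4))=o(\mu^2)$. The optimal exponent at a fixed false alarm rate is $(1+o(1))\mu^2/2$.

## VI. Case Study: A Large Histogram

Take $d=10^7$ counts with an exact reference, $\epsilon=1$ and $\alpha=0.02$. The attacker adds one record to each of $k=400$ random cells.

For the ordinary geometric mechanism, the second-moment bound [8] limits the total variation distance between attack and no attack to

$$\tfrac12\sqrt{\exp\big(4k^2\sinh^2(\epsilon/2)/d\big)-1}<0.07 .$$

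No detector catches this attack more than 9% of the time.

Now increase the noise scale by 20% and publish the tag with $\eta=0.2$. The privacy guarantee is unchanged. By Theorem 4.1, every attack on at least 400 cells is missed with probability at most

$$2\cdot50^{2.5}\cosh(5/12)^{-400}<10^{-10}.$$

## VII. Related Work

The closest works are [1], [3] and [4], which optimize attacks or tests for a fixed noise distribution. In control theory, KL divergence is a standard measure of stealth [12], and recent work optimizes observers for its worst-case value [13]. Cheu, Smith and Ullman [14] study manipulation in local DP, where the criterion is estimation error. None of these works determines the best detection exponent over all private mechanisms.

Optimal private tests of simple hypotheses use noisy, clamped likelihood ratios [15], [16]. There the mechanism knows the hypotheses, whereas ours knows neither the reference nor the attack. Kifer and Rogers [17] give goodness-of-fit tests based on noisy histograms. Noisy random projections [18] can compare a release with an arbitrary reference, so removing the dependence on $d$ is not by itself new. Our contribution is the exact optimum, and the fact that an almost unchanged standard mechanism attains it.

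Several ingredients come from elsewhere. Studying the posterior of the data given a private transcript is an idea used by McGregor et al. [19]. Comparing a symmetric walk with a reweighted one is the method behind information-theoretic proofs of the Blakley–Roy inequality. Sağlam [20] develops that method and applies it to Hamming distance in communication complexity. Our tag is a smoothed form of the auxiliary variable in slice sampling [21]. The Bhattacharyya distance also appears as an optimal exponent in outlier testing [22], for a different model without privacy.

## VIII. Conclusions

For sparse attacks on counts with an exact reference, the best possible $\epsilon$-DP defense has exponent $\ln\cosh(\epsilon/2)$ per altered count. Independent noise obtains none of this rate. Publishing one noisy log-likelihood obtains all of it, at a vanishing cost in accuracy. The same construction attains the full trade-off of exponents under $\sigma$-privacy in the regime of Theorem 5.1.

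The defenses require that the attacker cannot see the current noise or rewrite the tag. We have not determined the optimal exponent for attacks on a constant fraction of the counts, for a single $(\epsilon,\delta)$ guarantee, or for exponentially small false alarm rates under pure DP.

## References

[1] J. Giraldo, A. A. Cardenas, M. Kantarcioglu, and J. Katz, "Adversarial classification under differential privacy," *NDSS*, 2020.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] A. Ünsal and M. Önen, "A statistical threshold for adversarial classification in Laplace mechanisms," *IEEE ITW*, 2021.

[4] A. Ünsal and M. Önen, "Adversarial classification under Gaussian mechanism: Calibrating the attack to sensitivity," arXiv:2201.09751, 2022.

[5] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *STOC*, 2009.

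[6] J. Awan and S. Vadhan, "Canonical noise distributions and private hypothesis tests," *Ann. Statist.*, 2023.

[7] T. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque* 157–158, 1988.

[8] Yu. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[9] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[10] D. Hsu, S. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, 2012.

[11] D. Trevisan, "Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients," *Electron. J. Probab.*, 2016; arXiv:1507.01357.

[12] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, 2017.

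[13] J. Dong and A. M. H. Teixeira, "Stealthy bias injection attack detection based on Kullback-Leibler divergence in noisy linear systems," arXiv:2601.14984, 2026.

[14] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," *IEEE S&P*, 2021.

[15] C. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," *STOC*, 2019.

[16] Y.-W. Chen, R. Pasupathy, and J. Awan, "Near-optimal private tests for simple and MLR hypotheses," arXiv:2601.21959, 2026.

[17] D. Kifer and R. Rogers, "A new class of private chi-square tests," arXiv:1610.07662, 2016.

[18] K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra, "Privacy via the Johnson-Lindenstrauss transform," *J. Privacy and Confidentiality*, 2013.

[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

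[20] M. Sağlam, "Near log-convexity of measured heat in (discrete) time and consequences," *FOCS*, 2018.

[21] R. M. Neal, "Slice sampling," *Ann. Statist.*, 2003.

[22] Y. Li, S. Nitinawarat, and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, 2014.
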